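\documentclass[10pt]{article}
\usepackage[a4paper,margin=0.8in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\setlist[itemize]{label=$\triangleright$}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Laundering the Record: The Price of Trust with Sybil Identities\\ and Forged Feedback in AI Agent Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reputation disciplines a seller through the threat of losing future business. An autonomous agent can weaken this threat by holding several identities at once and forging feedback for those that are idle. We ask how much such an agent must be made to pay, under the best protocol, for a given share of the available volume to be served honestly.

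The agent is risk-neutral, meets one genuine client per period, and has effective horizon $T=1/(1-\beta)$. Feedback takes finitely many values, and the distributions the agent can forge form a polytope containing the one generated by theft. Protocols may be random and history-dependent; they score identities separately, hold no collateral, and make no payments to the agent. Apart from one boundary case, there are exactly five regimes as $T$ grows. The least expected discounted payment is exponentially small, converges to a positive constant, has order $\sqrt T$, has order $T$, or is infinite. We identify the regime from the primitives. We find the exact constant in the second and fourth regimes, and in the third as the honest share tends to one.

When all feedback can be forged and no feedback proves theft conclusively, the payment per unit of honest volume stays bounded away from zero however patient the agent is. This remains true with staking, slashing, and refunds.
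\end{abstract}

\section{Introduction}

A good record brings business, and the fear of losing that business gives a seller a reason to behave well. The appeal of this mechanism is that nobody has to pay for it: the seller's own future profits serve as security.

\citet{gatta} study the mechanism in markets of autonomous Artificial Intelligence (AI) agents, where an identity can be discarded and replaced. Their agent earns a fee $f$ on the volume entrusted to it, or steals a share $\theta$ and restarts from a penalized state. They ask when reputation alone keeps it honest, and analyze the question for a given scoring rule, deterministic feedback, and one identity at a time. They leave stochastic feedback, the choice of scoring rule, and the use of simultaneous identities to manipulate ratings as extensions.

These features matter in the markets that motivate the question. In the \texttt{ERC-8004} agent registries, \citet{xiong} flag between 59\% and 91\% of reviewers as likely Sybils, depending on the chain. An operator who can write feedback need not wait for a punishment before starting over. It can prepare a replacement in advance, or spread its misconduct over several records that all look normal. The security behind its promises is then limited by what a record costs to reproduce. This leads to our question:

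\begin{quote}
\emph{If an agent can run any number of identities and forge feedback for them, how much must it pay out of pocket, under the best reputation protocol, for honest service to be in its interest?}
\end{quote}

We call this amount the \emph{price of trust}. Reputation alone suffices when the price is negligible. We study it for a risk-neutral agent with one genuine client per period and effective horizon $T$. We optimize over all protocols that score each identity on its own record, hold no collateral, and make no payments to the agent. Honest work generates feedback with distribution $P$, and theft generates $Q$. The agent can forge any distribution in a polytope $\F$ that contains $Q$. Theorem \ref{thm:main} gives the following classification, which leaves out only the boundary between the last two cases.
\begin{itemize}
\item If $P$ cannot be forged, the price is exponentially small in $T$.
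\item If $P$ can be forged but theft sometimes leaves conclusive evidence, the price converges to an explicit positive constant.
\item If $P$ can be forged and the evidence of theft is only statistical, but forgery cannot offset it, the price has order $\sqrt T$.
\item If a mixture of theft and forgery reproduces $P$, but only when theft has weight below $f/\theta$, the price is linear in $T$, with an explicit slope.
\item If such a mixture can give theft a weight above $f/\theta$, no protocol sustains any honest trade.
\end{itemize}

The lower bounds come from deviations in which the agent runs at most two copies of its own optimal strategy. They use no information about the scoring rule. The upper bounds come from deterministic protocols whose only charge is a registration price, and they hold for every optimal strategy of the agent.

The classification is sensitive to small changes in the feedback. Suppose that all feedback can be forged and honest agents never receive complaints. Then the price is bounded. Any positive rate of false complaints makes it at least linear in $T$. Authenticating any fixed positive fraction of genuine reviews makes it exponentially small, although the agent itself remains anonymous.

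After a review of the literature, Section \ref{sec:sybil} explains the two attacks behind the lower bounds. Section \ref{sec:model} sets out the model and Section \ref{sec:main} states the classification. Section \ref{sec:lower} develops the lower bounds, including one for protocols that inspect the whole market. Section \ref{sec:upper} constructs the protocols, Section \ref{sec:example} works through a binary example, and Section \ref{sec:conc} discusses the scope of the results. Notation is collected in Appendix \ref{app:symbols} and proofs in Appendix \ref{app:proofs}.

\subsection{Related Literature}

The view of future rents as security goes back to \citet{klein}. \citet{friedman} show that cheap pseudonyms force newcomers to pay dues, and \citet{ghosh} and \citet{kranton} derive gradual trust from the option to start again with a stranger. In these models, as in \citet{gatta}, an agent builds one record at a time. Here dues can be served in the background. The resulting limit on reputation is related in spirit to \citet{bulow}, where a borrower replicates the relationship it would lose, and to the cost of anonymous trust in \citet{budish}.

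A second strand concerns manipulation. \citet{douceur} and \citet{cheng} give impossibility results for Sybil resistance. \citet{bhattacharjee} show, in a simplified model of binary feedback, that resistance to fake transactions requires transaction costs commensurate with the reputation premium. This is the closest antecedent of our linear bound. \citet{foster} show that unskilled fund managers can mimic skilled ones, and \citet{pei} shows that the ability to erase records can destroy the returns to reputation. For agent markets, \citet{ramji} bound the expenditure needed to inflate specific flow-based ratings. \citet{choly} prove that a suitable identity price deters identities that never succeed, and note that their result does not cover an identity that earns a record and then defects. We allow that strategy and every other one available in the model, optimize over protocols, and prove both lower and upper bounds.

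Finally, we use ideas from repeated moral hazard. The likelihood-ratio expression in our linear regime is familiar as the cost of punishing on noisy signals \citep{abreu,dellarocas}. Our point is that it must be paid in money, and that tolerating occasional theft does not remove it. Square-root losses also occur with persistent identities \citep{horner}, where they measure lost surplus; we measure payments. Our protocols adapt the review strategies of \citet{radner}, the account representation of incentives in \citet{demarzo}, and the use of supermartingales against strategic applicants in \citet{bates}. The sharp square-root bound uses the Gaussian isoperimetric function along a martingale, a device taken from \citet{bobkov} and \citet{barthe}.

\section{Reputation with Sybil Identities}
\label{sec:sybil}

\subsection{Spare Identities}

The value of a record to its owner can far exceed the cost of making another. An agent that registers a spare identity and feeds it forged reviews obtains a second mature record without serving a single client. It can then steal through the spare and discard it, leaving its main business intact. A long probation does not stop this, because the two records mature side by side. Deterrence depends on what the spare costs and on how much it can steal before its record becomes distinguishable from an honest one.

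\subsection{Laundering}

Sometimes the record never becomes distinguishable. Suppose that honest work draws a complaint one time in ten, while theft always draws one. The agent holds two identities, assigns each client to one of them by a fair coin, and writes a good review for the other. It robs the client with probability $1/9$. The complaint rate on genuine jobs rises to one in five, but each identity shows independent complaints at a rate of exactly one in ten. We call this \emph{laundering}. Neither identity expects to lose any business, so only the cost of the second identity can deter it.

\section{Model Environment}
\label{sec:model}

\subsection{Feedback and Forgery}

Time is discrete, $t=0,1,\dots$. A risk-neutral agent discounts by $\beta\in(0,1)$, and $T:=1/(1-\beta)$ is its effective horizon. One genuine client arrives in each period. Following \citet{gatta}, a job of volume $v$ pays $fv$ if served honestly and $\theta v$ if the agent steals, where $0<f<\theta$. We write $g:=\theta-f$ for the gain from theft per unit of volume. We do not model their additional choice of effort.

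In every period, each identity receives one feedback entry from a finite set $Y$. An entry comprises everything the protocol observes about the job, and one of its values may mean that no job was reported.

\begin{assumption}[Feedback]\label{ass:feedback}
Honest service generates an entry with distribution $P$, and theft an entry with distribution $Q\ne P$, whatever the volume. For an identity that does not serve the genuine client, the agent chooses the distribution of the entry from a polytope $\F$ of distributions on $Y$. Moreover, $Q\in\F$.
\end{assumption}

The polytope describes finitely many forgery techniques and their mixtures. The condition $Q\in\F$ says that the agent can stage a theft against itself.

\subsection{Protocols and Control}

\begin{assumption}[Protocol]\label{ass:protocol}
A protocol commits to a registration price $\kappa\ge0$ and to a rule that assigns each identity, in each period, a volume in $[0,1]$ and a non-negative charge. The rule is any measurable function of the date, the identity's registration date, its past entries, and a random seed. Seeds are independent and identically distributed across identities, and may be hidden from the agent.
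\end{assumption}

Each period proceeds as follows.
\begin{enumerate}
\item The agent registers any finite number of new identities, paying $\kappa$ for each.
\item It observes the volume and charge of each identity, and either pays the charge or abandons the identity.
\item It selects at most one identity to serve the client, and decides whether to be honest ($h_t=1$) or steal ($h_t=0$). It chooses a distribution in $\F$ for every other identity.
\item Entries are drawn independently and observed.
\end{enumerate}
A strategy may be randomized and may depend on everything the agent has observed.

Any rule that computes a score $F$ and a maturity $M$ from the record and assigns a volume $v(F,M)\in[0,1]$, as in \citet{gatta}, is a protocol. So are rules with bans, suspensions, transaction fees, and secret thresholds. We call a protocol \emph{simple} if it is deterministic, has $\kappa>0$, and has no other charges.

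\subsection{Economic Flow and Payoffs}

Let $v_t$ be the volume of the serving identity, with $v_t=h_t=0$ if the client is not served. A strategy yields honest volume, stolen volume, and outlay
\[
H:=\E\sum_t\beta^t h_tv_t,\qquad
S:=\E\sum_t\beta^t(1-h_t)v_t,\qquad
B:=\E\sum_t\beta^t(\text{payments at }t).
\]
It is \emph{optimal} if it maximizes the profit $\Pi:=fH+\theta S-B$. Since $H\le T$, the ratio $H/T$ is the share of the available volume that is served honestly. For $\eta\in(0,1)$, the \emph{price of trust} is
\[
C_\eta(T):=\inf\{B:\ \text{some protocol has an optimal strategy with outlay } B \text{ and } H\ge\eta T\},
\]
with $\inf\emptyset=\infty$. The optimal strategy is allowed to use many identities and to steal occasionally.

Some results also cover \emph{protocols with transfers}. These may additionally make or enforce any payment that depends on the identity's record, including its current entry. They include staking, its opportunity cost, slashing, rewards, and refunds. For such protocols $B$ denotes the net outlay, and we consider strategies for which it converges absolutely.

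\section{The Price of Trust}
\label{sec:main}

Three features of the feedback determine the answer. The first is the \emph{laundering ratio}
\[
\ell:=\min\Big\{z>1:\ P=\tfrac1z\,Q+\big(1-\tfrac1z\big)R\ \text{ for some }R\in\F\Big\},
\]
with $\ell=\infty$ if there is no such $z$. An honest-looking record can absorb one theft in every $\ell$ entries. If every distribution can be forged, then $\ell=\max_yQ(y)/P(y)$. The second is the probability that theft leaves \emph{conclusive evidence},
\[
d:=Q\big(\{y:P(y)=0\}\big).
\]
Note that $\ell<\infty$ implies $P\in\F$ and $d=0$. The third is the least variance of a score that detects theft and cannot be raised on average by forgery,
\begin{equation}\label{eq:sigma}
\sigma^2:=\min\big\{\E_PL^2:\ L\in\mathbb R^Y,\ \E_PL=0,\ \E_QL=-1,\ \E_RL\le0\ \ \forall R\in\F\big\}.
\end{equation}
We use $\sigma$ only when $P\in\F$, $d=0$ and $\ell=\infty$. Lemma \ref{lem:score} shows that it is then well defined and positive. Lastly, let $\Psi(x):=x(1+\ln(1/x))$, an increasing bijection of $(0,1]$.

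\begin{thm}[Five regimes]\label{thm:main}
Under Assumptions \ref{ass:feedback} and \ref{ass:protocol}, fix $f,\theta,P,Q,\F$ and $\eta\in(0,1)$, and let $T\to\infty$.
\begin{enumerate}[label=\textup{(\Roman*)}]
\item If $P\notin\F$, then $C_\eta(T)\le e^{-cT}$ for some $c>0$ and all large $T$.
\item If $P\in\F$ and $d>0$, then
\[
C_\eta(T)\longrightarrow\frac gd\,\Psi^{-1}(\eta).
\]
\item If $P\in\F$, $d=0$ and $\ell=\infty$, then
\[
g\sigma\max\Big\{\frac{\eta^{3/2}}{12},\frac{2\eta-1}{\sqrt\pi}\Big\}
\le\liminf\frac{C_\eta(T)}{\sqrt T}\le\limsup\frac{C_\eta(T)}{\sqrt T}\le\frac{g\sigma}{\sqrt\pi}.
\]
\item If $\theta/f<\ell<\infty$, then
\[
\frac{C_\eta(T)}{T}\longrightarrow\frac{g\,\eta}{\max\{1,\ell-1\}}.
\]
\item If $\ell<\theta/f$, then $C_\eta(T)=\infty$ for every $T$.
\end{enumerate}
The cases are disjoint and cover all primitives except $\ell=\theta/f$.
\end{thm}

The lower bounds are Propositions \ref{prop:launder} and \ref{prop:lower}. The upper bounds are Propositions \ref{prop:season}--\ref{prop:account}, together with the existence of optimal strategies (Lemma \ref{lem:exist}).

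\begin{remark}
The two sides of (III) meet as $\eta\uparrow1$. Hence the price of nearly complete honesty in regimes (I)--(IV) is, to leading order,
\[
0,\qquad \frac gd,\qquad g\sigma\sqrt{T/\pi},\qquad \frac{gT}{\max\{1,\ell-1\}}.
\]
Including the boundary case, which Proposition \ref{prop:launder} bounds from below, we obtain two equivalences. The price tends to zero if and only if the honest distribution cannot be forged. The price per unit of volume tends to zero if and only if theft cannot be laundered, that is, $\ell=\infty$.
\end{remark}

\section{Limits of Reputational Discipline}
\label{sec:lower}

The results of this section are proved in Appendix \ref{app:lower}.

\subsection{When Theft Can Be Laundered}

The first bound holds at every discount factor and allows collateral.

\begin{proposition}[Laundering]\label{prop:launder}
Let Assumption \ref{ass:feedback} hold with $\ell<\infty$. Under any protocol, with or without transfers, every optimal strategy satisfies
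\begin{equation}\label{eq:launder}
B\ \ge\ \frac{g\,H}{\max\{1,\ell-1\}}.
\end{equation}
If $\ell<\theta/f$, every optimal strategy has $H=0$.
\end{proposition}

\begin{remark}
Suppose that every distribution can be forged and $\max\{2,\theta/f\}\le\ell<\infty$. Let $y^*$ maximize $Q(y)/P(y)$. Consider the rule with free registration that always grants volume $1$ and slashes $g/(Q(y^*)-P(y^*))$ whenever $y^*$ occurs. If locking the stake is costless, honesty and theft both earn $f-g/(\ell-1)\ge0$ per period. Honesty is therefore optimal, and \eqref{eq:launder} holds with equality. In this environment no reputation protocol secures honest volume more cheaply than a stake that keeps no record.
\end{remark}

\subsection{Market-wide Protocols}

A protocol might try to expose laundering by comparing identities. To examine this, consider $N$ agents, each with its own stream of clients. Identities carry random labels. A \emph{market-wide protocol} may base volumes and transfers on the entire ledger, but observes neither $N$ nor who owns which identity. In this subsection only, an agent may write its forged entries after seeing its genuine entry for the period.

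\begin{proposition}[Undetectable laundering]\label{prop:market}
Suppose that every distribution can be forged and $\ell<\infty$. Suppose that, under a market-wide protocol, one strategy is a symmetric Nash equilibrium for each $N\in\{n,\dots,n+K\}$. Let $H_N,B_N,\Pi_N$ be its values per agent. Then
\[
\frac1K\sum_{N=n+1}^{n+K}\Big(B_N-\frac{g}{\ell}H_N\Big)\ \ge\ -\frac{\Pi_n}{K}.
\]
\end{proposition}

\begin{remark}
Without a net subsidy, $\Pi_n\le\theta T$. A protocol that must work over a wide range of market sizes therefore faces a linear bound on average. In the proof, the ledger generated by the attack has exactly the distribution of a compliant market with one more participant, so no test can tell the two apart.
\end{remark}

\subsection{When Theft Cannot Be Laundered}

If $\ell=\infty$, extra theft changes the distribution of a record, and an arbitrary protocol may react severely to that change. The agent can protect itself by abandoning its spare identities at random, in such a way that no surviving history is more likely than under its original strategy. The spare then costs at most $B$, whatever the charges are.

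To formalize this, fix a strategy. Let $y_t$ be the entry of the serving identity and let $A_t$ be its distribution: $A_t=P$ if $h_t=1$, and $A_t=Q$ otherwise. A period without service is treated as a theft of volume zero by a fictitious identity. A \emph{spare plan} is a pair of processes $0\le m_t\le D_t\le1$ with the following properties. The value $D_0$ is constant. The value $m_t$ is determined by the agent's information just before the entries of period $t$ are drawn, and $m_t=0$ if $h_t=0$. Given the same information, $D_{t+1}$ is a function of $y_t$, and there is $R_t\in\F$ with
\begin{equation}\label{eq:plan}
D_{t+1}(y)\,A_t(y)\ \le\ m_t\,Q(y)+(D_t-m_t)\,R_t(y)\qquad\text{for all }y\in Y.
\end{equation}
Here $D_t$ will be the likelihood of a surviving history of the spare, relative to the original strategy, and $m_t/D_t$ the probability of an extra theft.

\begin{lemma}[Spare inequality]\label{lem:spare}
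Let Assumptions \ref{ass:feedback} and \ref{ass:protocol} hold with $P\in\F$. For every optimal strategy and every spare plan with $m_t\le\bar m$ for all $t$,
\[
g\,\E\sum_t\beta^tm_tv_t\ \le\ (1+\bar m)\,B.
\]
\end{lemma}

The lemma replaces the optimization over protocols by a control problem for one process in $[0,1]$. Suitable controls give the remaining lower bounds.

\begin{proposition}[Lower bounds without laundering]\label{prop:lower}
Let Assumptions \ref{ass:feedback} and \ref{ass:protocol} hold. In regime \textup{(II)}, $\liminf C_\eta(T)\ge(g/d)\Psi^{-1}(\eta)$. In regime \textup{(III)},
\[
\liminf\frac{C_\eta(T)}{\sqrt T}\ge g\sigma\max\Big\{\frac{\eta^{3/2}}{12},\frac{2\eta-1}{\sqrt\pi}\Big\}.
\]
\end{proposition}

\section{Protocol Design}
\label{sec:upper}

Throughout this section Assumption \ref{ass:feedback} holds and $\eta\in(0,1)$ is fixed. We say that an outlay $\bar B(T)$ is \emph{sufficient} if, for all large $T$, there is a simple protocol under which every optimal strategy has $H\ge\eta T$ and $B\le\bar B(T)$. Appendix \ref{app:upper} contains the proofs.

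When the honest distribution cannot be forged, genuine jobs are the scarce resource. The protocol divides time into seasons, each opening with a probation. To pass, an identity needs either more than half of the genuine jobs or exponentially unlikely luck.

\begin{proposition}[Seasons]\label{prop:season}
In regime \textup{(I)}, the outlay $e^{-cT}$ is sufficient for some $c>0$.
\end{proposition}

When theft can leave conclusive evidence, the protocol bans an identity on such evidence. Otherwise it lets volume grow at the agent's rate of interest until it reaches $1$. The present value of what an identity can steal then never rises with age, and one registration price covers it.

\begin{proposition}[Ramp]\label{prop:ramp}
In regime \textup{(II)}, any constant outlay above $(g/d)\Psi^{-1}(\eta)$ is sufficient.
\end{proposition}

In the remaining cases, registration buys a notional balance. The balance earns interest, moves with a score of the feedback, and cannot be withdrawn. An identity loses its volume when the balance runs low.

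\begin{proposition}[Account]\label{prop:account}
Let $\gamma'>g$. In regime \textup{(III)}, the outlay $\gamma'\sigma\sqrt{T/\pi}$ is sufficient. In regime \textup{(IV)}, the outlay $\gamma'\eta T/\max\{1,\ell-1\}$ is sufficient.
\end{proposition}

\begin{remark}[Authenticated reviews]\label{rem:auth}
The proof of Proposition \ref{prop:season} does not need $Q\in\F$. It only needs $P$ to lie outside the convex hull of $\F\cup\{Q\}$. Suppose that each genuine entry independently carries an unforgeable mark with some fixed positive probability, while unmarked entries can be forged at will. A mixture of theft and forgery has as many marks as honest work only if it consists entirely of theft, and then it differs from honest work. The price of trust is therefore exponentially small.
\end{remark}

\section{Numerical Illustration}
\label{sec:example}

All five regimes occur with binary feedback. Let the complaint probability be $p$ after honest work and $q>p$ after theft. Suppose the agent can forge any complaint probability in $[\underline p,1]$, where $\underline p\le q$. Theorem \ref{thm:main} gives the following leading-order prices, letting first $T\to\infty$ and then $\eta\uparrow1$.

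\begin{center}
\begin{tabular}{lcl}
\toprule
Primitives & Regime & Price of trust\\
\midrule
$\underline p>p$ & (I) & $0$\\
$\underline p=p=0$ & (II) & $g/q$\\
$\underline p=p>0$ & (III) & $\frac{g}{q-p}\sqrt{p(1-p)T/\pi}$\\
$\underline p<p$ and $\ell=\frac{q-\underline p}{p-\underline p}>\theta/f$ & (IV) & $gT\min\big\{1,\frac{p-\underline p}{q-p}\big\}$\\
$\underline p<p$ and $\ell<\theta/f$ & (V) & $\infty$\\
\bottomrule
\end{tabular}
\end{center}

The third row describes an agent that can place orders with itself but cannot influence the noisy evaluator who grades them.

Take the baseline values $\theta=0.7$ and $f=0.06$ of \citet{gatta}, with $q=1$ and $\underline p=0$. If $p=0$, a single payment of about $0.64$ secures nearly all the volume of a patient agent. If $p=0.05$, then $\ell=20$, and each unit of honest volume requires an outlay of at least $0.64/19$, about $56\%$ of the fee. If the only payment is their identity cost of $0.05$, inequality \eqref{eq:launder} allows fewer than $1.5$ full-size honest jobs per identity purchased, both counted in discounted terms. This holds for every scoring rule and every discount factor. If $p>f/\theta\approx0.086$, no honest trade is possible, even with staking.

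\section{Conclusion}
\label{sec:conc}

For an agent that can multiply its identities, the power of reputation depends on what it can forge. If honest feedback cannot be imitated, a negligible payment disciplines a patient agent. If theft can be laundered, the payment must be at least proportional to honest volume, and staking does not remove this requirement. Between these cases, conclusive evidence gives a bounded price and statistical evidence a square-root price. For protocol design, this suggests that authenticating some reviews can achieve what no refinement of the scoring formula can.

The upper bounds assume that the designer knows the primitives, that feedback is informative even on jobs with no value at risk, and that extra identities do not bring extra genuine clients. The lower bounds in regimes (II) and (III) use the absence of collateral and payouts, while Proposition \ref{prop:launder} does not. Within the model, we have not determined the exact constant in regime (III) for fixed $\eta<1$, nor whether the price is finite when $\ell=\theta/f$.

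\appendix
\section{Symbols}
\label{app:symbols}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\beta$, $T$ & Discount factor and effective horizon $1/(1-\beta)$\\
$f$, $\theta$, $g$ & Honest fee, payoff from theft, and $\theta-f$, per unit of volume\\
$P$, $Q$, $\F$ & Feedback from honest work, feedback from theft, forgeable distributions\\
$\kappa$ & Registration price\\
$v_t$, $h_t$, $y_t$ & Volume, honesty indicator, and entry of the serving identity\\
$H$, $S$, $B$, $\Pi$ & Expected discounted honest volume, stolen volume, outlay, and profit\\
$C_\eta(T)$ & Price of trust for the honest share $\eta$\\
$\ell$, $s$ & Laundering ratio and $s=1/(\ell-1)$, with $s=0$ if $\ell=\infty$\\
$d$, $\sigma^2$ & Probability of conclusive evidence and least score variance\\
$D_t$, $m_t$ & Spare plan\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}
\label{app:proofs}

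\subsection{Proofs of Section \ref{sec:main}}

Two auxiliary facts are used in the statement and proof of Theorem \ref{thm:main}. Put $s:=1/(\ell-1)$, with $s=0$ if $\ell=\infty$. When $P\in\F$, the definition of $\ell$ says that $s$ is the largest $x\ge0$ with $P+x(P-Q)\in\F$.

\begin{lemma}[Scores]\label{lem:score}
If $P\in\F$, there is $L\in\mathbb R^Y$ with
\begin{equation}\label{eq:score}
\E_PL=-s,\qquad \E_QL=-s-1,\qquad \E_RL\le0\quad\forall R\in\F.
\end{equation}
In regime \textup{(III)}, the minimum in \eqref{eq:sigma} is attained and positive. A minimizer satisfies
\begin{equation}\label{eq:kkt}
-P(y)L(y)=\sigma^2Q(y)+\sum_j\nu_jR^j(y)-c_0P(y)\qquad\forall y\in Y,
\end{equation}
where the $R^j$ are the vertices of $\F$, $\nu_j\ge0$, and $c_0=\sigma^2+\sum_j\nu_j$.
\end{lemma}

\begin{proof}
Within the hyperplane of vectors that sum to one, $\F$ is defined by finitely many inequalities $\langle L,R\rangle\le0$. One of them is tight at $P+s(P-Q)$ and violated further along the ray. For it, $\langle L,P-Q\rangle>0$. Scaling this quantity to $1$ gives \eqref{eq:score}.

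In regime (III) we have $s=0$, so the feasible set of \eqref{eq:sigma} is a non-empty polyhedron. Its projection on the coordinates in the support of $P$ is closed, and the objective is coercive in those coordinates. The minimum is therefore attained. It is positive because $\E_QL=-1$ and $d=0$. The constraints are linear, so the Karush--Kuhn--Tucker conditions hold:
\[
PL=c_0P-c_1Q-\sum_j\nu_jR^j,\qquad \nu_j\ge0,\qquad\nu_j\E_{R^j}L=0.
\]
Multiplying by $L(y)$ and summing over $y$ gives $c_1=\sigma^2$. Summing directly gives $c_0=c_1+\sum_j\nu_j$.
\end{proof}

\begin{lemma}[Existence]\label{lem:exist}
Every simple protocol admits an optimal strategy.
\end{lemma}

\begin{proof}
Registering more than $\theta T/\kappa$ identities in one period costs more than all remaining revenue, so such actions can be discarded. Any forged distribution can be produced by randomizing over the vertices of $\F$. What remains is a discounted dynamic program with countably many histories, finitely many actions at each, and bounded rewards. Its Bellman operator is a contraction, and choosing a maximizing action at each history is optimal.
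\end{proof}

\subsection{Proofs of Section \ref{sec:lower}}
\label{app:lower}

A \emph{copy} of a strategy is a simulation of it run by the agent. The copy registers and pays for its own identities, observes their volumes, charges and entries, and remembers its own prescriptions as if they had been carried out. In each period it plans a serving identity and an action, and hence a distribution $A_t\in\{P,Q\}$. Its other identities are forged as it prescribes. The agent, however, may produce the entry of the planned identity in a different way. If that entry always has conditional distribution $A_t$, then by induction on $t$ the copy's history, including hidden seeds, is distributed as a genuine run of the strategy. We then call the copy \emph{faithful}. A faithful copy has outlay $B$.

\begin{proof}[Proof of Proposition \ref{prop:launder}]
Let $\alpha:=\min\{1,s\}$. By convexity, $P+\alpha(P-Q)\in\F$. Run two copies of the optimal strategy. In each period, after both have made their plans, a fair coin selects the copy that receives the client.
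\begin{itemize}
\item A copy that plans theft steals if selected, and forges $Q$ otherwise.
\item A copy that plans honest service, if selected, steals with probability $\alpha$ and serves honestly with probability $1-\alpha$. If not selected, it forges $P+\alpha(P-Q)$.
\end{itemize}
In the second case the entry has conditional distribution
\[
\tfrac12\big[P+\alpha(Q-P)\big]+\tfrac12\big[P+\alpha(P-Q)\big]=P.
\]
Both copies are therefore faithful. Each costs $B$ and earns $\frac12(fH+\alpha gH+\theta S)$. The total profit is $\Pi+\alpha gH-B$, and optimality gives \eqref{eq:launder}.

For the last claim, run one copy. Whenever it plans honest service, steal with probability $1/\ell$. Otherwise leave the client unserved and forge the distribution $R$ in the definition of $\ell$. The copy is faithful and the profit is $\Pi+(\theta/\ell-f)H$. If $\ell<\theta/f$, optimality forces $H=0$.
\end{proof}

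\begin{proof}[Proof of Proposition \ref{prop:market}]
In a market of $N$ agents, let one agent run two copies of the equilibrium strategy. Each copy treats the identities of the other as those of a stranger. Fix a period, and let $A^1,A^2$ be the planned distributions. Put $e_j(y):=(Q(y)/P(y)-1)/\ell$ on the support of $P$ if copy $j$ plans honest service, and $e_j:=0$ otherwise. Then $e_j$ has mean zero under $A^j$ and takes values in $[-1/\ell,1-1/\ell]$. Hence
\[
\Pr(J=j,\,y_1,y_2):=\tfrac12A^1(y_1)A^2(y_2)\big[1+e_j(y_j)-e_{3-j}(y_{3-j})\big],\qquad j=1,2,
\]
is a probability distribution. Under it, $(y_1,y_2)$ has distribution $A^1\otimes A^2$ and $J$ is uniform. Given $J=j$, the entry $y_j$ has distribution $A^j(1+e_j)$. This equals $P+(Q-P)/\ell$ for an honest plan and $Q$ for a planned theft.

The agent draws $J$ and gives the client to copy $J$. It steals with probability $1/\ell$ if that copy plans honest service, and with probability one otherwise. Having seen $y_J$, it writes the other entry from the conditional distribution above. Each copy then forges its remaining entries as prescribed. The ledger is distributed exactly as with $N+1$ agents following the strategy. The equilibrium condition gives
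\[
\Pi_N\ \ge\ \Pi_{N+1}+\frac g\ell H_{N+1}-B_{N+1}.
\]
Sum over $N=n,\dots,n+K-1$. Since an agent can stay out, $\Pi_{n+K}\ge0$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spare}]
Let $r_t:=v_t(fh_t+\theta(1-h_t))$ be the planned revenue, and let $\bar r_t:=\E r_t$.

$\triangleright$ \emph{First deviation.} Run two copies. Give the client to the one with the larger planned revenue, and let the other forge its planned distribution, which lies in $\F$. Whichever copy is selected, the two entries are independent with their planned distributions. The copies are thus faithful and independent. If $r'_t$ is the planned revenue of the second copy, optimality gives $\E\sum_t\beta^t(r_t'-r_t)_+\le B$. By Jensen's inequality,
\begin{equation}\label{eq:spread}
\E\sum_t\beta^t(\bar r_t-r_t)_+\le B.
\end{equation}

$\triangleright$ \emph{Second deviation.} Run a main copy and, with probability $D_0$, a spare copy. Evaluate $D_t,m_t,R_t$ on the history of the spare. While the spare is alive, proceed as follows in each period. With probability $m_t/D_t$, its planned identity takes the client and steals, and the main copy forges its planned distribution. Otherwise the spare's planned identity forges $R_t$, and the main copy serves as planned. The spare's entry thus has distribution $G_t/D_t$, where $G_t$ is the right side of \eqref{eq:plan}. After entry $y$, keep the spare with probability $D_{t+1}(y)A_t(y)/G_t(y)\le1$, and otherwise abandon all its identities. When there is no spare, the main copy serves as planned.

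The spare receives entry $y$ and survives with conditional probability $A_t(y)D_{t+1}(y)/D_t$. By induction, on the event that it is alive at $t$, its history up to the plan of period $t$ has density $D_t$ with respect to a genuine run. Payments are non-negative and $D_t\le1$, so its expected outlay is at most $B$.

The main copy is faithful and independent of the spare, since its entry has the planned distribution whoever gets the client. The expected change in revenue is therefore $\E\sum_t\beta^tm_t(\theta v_t-\bar r_t)$, computed under a genuine run. By optimality this is at most $B$. When $m_t>0$ we have $h_t=1$, so $\theta v_t-\bar r_t=gv_t-(\bar r_t-r_t)$. Hence
\[
g\,\E\sum_t\beta^tm_tv_t\le B+\bar m\,\E\sum_t\beta^t(\bar r_t-r_t)_+,
\]
and \eqref{eq:spread} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Fix a protocol and an optimal strategy with $H\ge\eta T$. All estimates below are uniform in this choice.

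$\triangleright$ \emph{Regime (II).} On the support of $P$, let $\zeta(y):=Q(y)/P(y)-(1-d)$ and $b:=\max|\zeta|$. Put $\xi_t:=\zeta(y_t)$ if $h_t=1$, and $\xi_t:=0$ otherwise. Since $\E_P\zeta=0$, the $\xi_t$ are martingale differences. Fix $\eps\in(0,1/3)$, and take $m\in(0,\eps]$ small enough that $W:=\lfloor(1-3\eps)/(dm)\rfloor\ge1$.

Given a date $u$, let $D_t:=1-\eps$ for $t\le u$. For $u<t\le u+W$, let
\[
D_t:=1-\eps-dm(t-u)+m\sum_{u\le\tau<t}\xi_\tau
\]
as long as the last term has stayed in $[-\eps,\eps]$. Once it leaves this interval, and in any case after $u+W$, set $D_t:=0$. Thus $D_t\in\{0\}\cup[\eps,1]$. Set $m_t:=mh_t\one\{D_t>0\}$ for $u\le t<u+W$, and $m_t:=0$ otherwise.

If $m_t>0$, condition \eqref{eq:plan} holds with $R_t=P$, because $(D_t-dm+m\zeta)P=mQ+(D_t-m)P$ on the support of $P$. If $m_t=0$, it holds with $R_t=A_t$, because $D_{t+1}\le D_t$. By the $L^2$ maximal inequality, the probability of leaving $[-\eps,\eps]$ is at most $m^2Wb^2/\eps^2\le\delta:=mb^2/(d\eps^2)$. Lemma \ref{lem:spare} now gives
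\[
\sum_{t=u}^{u+W-1}\beta^t\,\E[h_tv_t]\le Wx,\qquad x:=\frac{(1+m)B}{g\,mW}+\delta.
\]
The same sum is at most $W\beta^u$. Adding over $u=0,W,2W,\dots$ and using $\ln(1/\beta)\ge1/T$, we get
\[
\eta T\le W+\int_0^\infty\min\{x,\beta^t\}\,dt\le W+T\,\Psi(\min\{x,1\}),
\]
with $\Psi(0):=0$. For large $T$ this implies $x\ge\Psi^{-1}(\eta-W/T)$. Therefore
\[
\liminf C_\eta(T)\ge\frac{g\,mW}{1+m}\big(\Psi^{-1}(\eta)-\delta\big).
\]
As $m\to0$, we have $mW\to(1-3\eps)/d$ and $\delta\to0$. Letting $\eps\to0$ proves the claim.

$\triangleright$ \emph{Regime (III): a family of plans.} Let $L$ satisfy \eqref{eq:kkt}. Let $a_t\in[0,\bar a]$ be a function of $D_t$ with $c_0a_t\le D_t$, and set
\[
m_t:=\sigma^2a_th_t,\qquad D_{t+1}:=\min\{1,\,D_t-a_th_tL(y_t)\}.
\]
By \eqref{eq:kkt},
\[
(D_t-a_tL)P=\sigma^2a_tQ+\Big[(D_t-c_0a_t)P+a_t\sum_j\nu_jR^j\Big].
\]
The bracket is a non-negative combination of elements of $\F$ with total mass $D_t-\sigma^2a_t$. When $h_t=1$, this proves \eqref{eq:plan} and shows that $D_{t+1}\ge0$ almost surely. When $h_t=0$, take $R_t=Q$. Lemma \ref{lem:spare} yields
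\begin{equation}\label{eq:control}
g\sigma^2\,\E\sum_t\beta^ta_th_tv_t\le(1+\sigma^2\bar a)B.
\end{equation}
In both choices below, $\bar a=O(T^{-1/2})$ and $a_t$ vanishes when $D_t$ is below a fixed positive level. The condition $c_0a_t\le D_t$ therefore holds for large $T$.

$\triangleright$ \emph{First choice.} Take $D_0=1/2$ and $a_t=a\one\{|D_t-1/2|\le1/4\}$, where $a^2\sigma^2=\eta/(32T)$. For large $T$ the cap at $1$ never binds, so $D_t$ is a martingale with variance at most $a^2\sigma^2t$. Chebyshev's inequality gives $\Pr(a_t=0)\le\eta t/(2T)$. Since $\sum_t t\beta^t\le T^2$, the left side of \eqref{eq:control} is at least
\[
g\sigma^2a\Big(H-\frac{\eta T}2\Big)\ge\frac{g\sigma\eta^{3/2}\sqrt T}{2\sqrt{32}}\ge\frac{g\sigma\eta^{3/2}\sqrt T}{12}.
\]

$\triangleright$ \emph{Second choice.} Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $I(x):=2\varphi(\Phi^{-1}(x/2))$ with $I(0)=0$. On $(0,2)$, $I$ is smooth, with $I'(x)=-\Phi^{-1}(x/2)$ and $I''=-1/I$. It increases on $[0,1]$ and has maximum $I(1)=\sqrt{2/\pi}$. Fix $\delta\in(0,1)$, and take
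\[
D_0=1,\qquad a_t=\frac{\sqrt2}{\sigma\sqrt T}\,I(D_t)\one\{D_t\ge\delta\}.
\]
Capping at $1$ can only increase $I$. For large $T$, a step from $D_t\ge\delta$ stays in $[\delta/2,3/2]$ before the cap, and its conditional variance is at most $2I(D_t)^2/T$. By Taylor's formula, for a constant $c$ independent of $T$,
\[
\E\,I(D_{t+1})\ge\Big(1-\frac1T\Big)\E\,I(D_t)-cT^{-3/2}.
\]
Since $1-1/T=\beta$, iteration gives $\E\,I(D_t)\ge\beta^tI(1)-cT^{-1/2}$. Moreover,
\[
I(D_t)\one\{D_t\ge\delta\}\,h_tv_t\ge I(D_t)-I(\delta)-I(1)(1-h_tv_t).
\]
We have $\sum_t\beta^{2t}\ge T/2$ and $\E\sum_t\beta^t(1-h_tv_t)\le(1-\eta)T$. The left side of \eqref{eq:control} is therefore at least
\[
g\sigma\sqrt{2T}\,\Big[I(1)\big(\eta-\tfrac12\big)-I(\delta)-cT^{-1/2}\Big].
\]
Letting $T\to\infty$ and then $\delta\to0$ gives $\liminf C_\eta(T)/\sqrt T\ge g\sigma(2\eta-1)/\sqrt\pi$.
\end{proof}

\subsection{Proofs of Section \ref{sec:upper}}
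\label{app:upper}

Under a simple protocol, $B=\kappa\,\E\sum_i\beta^{u_i}$, where the $u_i$ are the registration dates. An optimal strategy has $\Pi\ge0$, so this sum is finite. Each proof bounds the profit of an optimal strategy from above and compares it with the profit of an explicit strategy.

\begin{proof}[Proof of Proposition \ref{prop:season}]
By strict separation, there is $L$ with $\E_PL=0$ and $\E_RL\le-1$ for all $R\in\F\cup\{Q\}$. Let $b:=\max|L|$ and fix a small $\eps>0$. Divide time into seasons of length $N:=\lceil T\rceil$. The first $n:=\lceil\eps T\rceil$ periods of each season are a probation with zero volume.

An identity \emph{qualifies} if it is present throughout the probation and its total score $\sum L(y)$ there is at least $-n/4$. A qualified identity starts a new total from zero. It receives volume $1$ until this total falls below $-n/4$ or the season ends. All other volumes are zero. Set
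\[
\delta:=\exp\big(-n^2/(128b^2N)\big),\qquad\kappa:=2\delta\theta T.
\]
By the maximal Azuma--Hoeffding inequality, within $N$ periods the centered total of an identity moves by $n/4$ in a given direction with probability at most $\delta$.

$\triangleright$ \emph{Outlay.} At most one identity serves honestly in more than $n/2$ periods of a probation. For any other identity, the conditional means of its scores sum to at most $-n/2$, so it qualifies only if its centered total reaches $n/4$. Let $K$ be the expected number of qualifications, each discounted from the start of its season. Then
\[
K\le\frac{1+\delta B/\kappa}{1-\beta^N}.
\]
All qualified identities start in the same state. Let $G$ be the largest expected revenue one of them can earn in its season, discounted to the start of that season, and let $\bar G:=G/(1-\beta^N)\le\theta T$. Then $\Pi\le GK-B\le\bar G-B/2$. A single identity that is honest in every probation and then maximizes its revenue earns a profit of at least $(1-\delta)\bar G-\kappa$. Every optimal strategy therefore has $B\le2\delta\bar G+2\kappa\le3\kappa$, which is exponentially small in $T$.

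$\triangleright$ \emph{Honest volume.} The new total of a qualified identity, stopped when it loses its volume, is at least $-n/4-b$. Its drift is at most $-1$ at each theft and is never positive. The identity therefore steals at positive volume at most $n/4+b$ times in expectation. Since $\beta^N\le1/e$, for large $T$ we have $K<2$ and $S\le\eps T$. A single identity that is always honest obtains volume at least $(1-2\delta)\big(T-n/(1-\beta^N)\big)\ge(1-2\eps)T$ for large $T$. Hence
\[
fH\ge\Pi-\theta S\ge(f-2f\eps-\theta\eps)T-\kappa.
\]
For small $\eps$ and large $T$, this gives $H\ge\eta T$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ramp}]
Fix $x_0\in(\Psi^{-1}(\eta),1)$ and $\eps>0$. Let $n:=\lceil T\ln(1/x_0)\rceil$ and $x:=\beta^n$, so that $x\to x_0$. An identity of age $j$ receives volume $v(j):=\beta^{(n-j)_+}$. After any entry outside the support of $P$, it is banned and receives zero. Put $\Lambda:=g/(\beta d)$ and $\kappa:=(1+\eps)\Lambda x$. One honest identity earns the profit $fV^*-\kappa$, where
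\[
V^*:=\sum_t\beta^tv(t)=(n+T)x,\qquad V^*/T\to\Psi(x_0)>\eta.
\]

Take $T\ge2\Lambda/f$, and define $w_t:=fv(t)-(\Lambda/T)\one\{t\ge n\}\ge0$. Then $\sum_t\beta^tw_t=fV^*-\Lambda x$. Define the \emph{surplus} of an identity as the sum of $\beta^t(\text{revenue}-w_t)$ over the periods in which it serves. At most one identity serves in each period, so total discounted revenue is at most $fV^*-\Lambda x$ plus the sum of the surpluses.

Consider an identity registered at $u$. Write $j=t-u$, and let $\psi_t:=\Lambda\beta^tv(j)$ until the identity is banned or abandoned, and $\psi_t:=0$ afterwards. This process is non-increasing and starts at $\Lambda x\beta^u$. Service after a ban yields no positive surplus. For service before a ban, there are two cases.
\begin{itemize}
\item If $j\ge n$, the surplus in period $t$ is $\beta^t\Lambda/T$, plus $g\beta^t$ in case of theft. The expected fall of $\psi$ is at least $\beta^t\Lambda/T$, plus $d\Lambda\beta^{t+1}=g\beta^t$ in case of theft.
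\item If $j<n$, the surplus is at most $\beta^te_t$ with $e_t:=(fv(j)-w_t)_+$, plus $g\beta^tv(j)$ in case of theft. Theft lowers $\psi$ in expectation by at least $d\Lambda\beta^tv(j)\ge g\beta^tv(j)$.
\end{itemize}
In the second case, $e_t\le\Lambda/T$. Moreover, $e_t>0$ requires $t\ge n$ and $1-\beta^i<\Lambda/(fT)\le1/2$, where $i=n-j\ge1$. Then $\beta^i>1/2$ and $1-\beta^i\ge i/(2T)$, so $i<2\Lambda/f$. Also $\beta^t=x\beta^{u-i}\le2x\beta^u$. It follows that $\sum_t\beta^te_t\le\delta\Lambda x\beta^u$, with $\delta:=4\Lambda/(fT)$.

The expected surplus of the identity is thus at most $(1+\delta)\Lambda x\beta^u$. Summing over identities, an optimal strategy satisfies
\[
fV^*-(1+\eps)\Lambda x\ \le\ \Pi\ \le\ fV^*-\Lambda x-\frac{\eps-\delta}{1+\eps}B.
\]
For large $T$ this gives $B\le\kappa\,\eps/(\eps-\delta)$, which tends to $(1+\eps)gx_0/d$.

An identity registered at $u$ steals at most $1/d$ times in expectation before it is banned, and each theft has discounted volume at most $x\beta^u$. So $S\le xB/(d\kappa)=O(1)$, and $fH\ge\Pi-\theta S\ge fV^*-O(1)$. Hence $H\ge\eta T$ for large $T$. Taking $\eps$ small and $x_0$ close to $\Psi^{-1}(\eta)$ proves the claim.
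\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:account}]
In both regimes $gs<f$. Let $L$ satisfy \eqref{eq:score}; in regime (III), choose it to attain \eqref{eq:sigma}. Fix $v\in(\eta,1]$ and $\gamma>g$ with $\gamma s<f$. Put $b:=\max|L|$ and $k:=T^{1/4}$.

An identity registered at $u$ starts with the balance $Z_u:=\beta^u(k+b)$, measured in date-$0$ units. It is \emph{active} until the first date at which $Z_t<\beta^tb$. While active, it has volume $v$, and its entry $y$ in period $t$ adds $\beta^tL(y)$ to the balance. Afterwards its volume is zero and its balance is frozen. Balances are never negative. The registration price is $\kappa:=\gamma v(k+b)$.

$\triangleright$ \emph{Step 1: a budget constraint.} Write $V:=H+S$. The drift of an active balance is $-s\beta^t$ under honest service and $-(s+1)\beta^t$ under theft. It is non-positive under forgery. Summing over identities and using non-negativity of the balances gives
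\begin{equation}\label{eq:budget}
\gamma(sV+S)\le B.
\end{equation}

$\triangleright$ \emph{Step 2: the renewal strategy.} Consider an agent that always serves honestly and replaces its identity as soon as it becomes inactive. Its volume is $vT$. Let $0=u_1<u_2<\cdots$ be its registration dates, and put $N:=\sum_i\beta^{u_i}$ and $X_t:=\sum_{\tau<t}\beta^\tau L(y_\tau)$. Each replacement implies $X_{u_{i+1}}-X_{u_i}<-k\beta^{u_{i+1}}$. Therefore
\begin{equation}\label{eq:renew}
k(N-1)\le\sup_t(-X_t)\le sT+M,\qquad M:=\sup_t\Big(-\sum_{\tau<t}\beta^\tau\big(L(y_\tau)+s\big)\Big).
\end{equation}
Doob's inequality gives $\E M^2\le4b^2T$. The renewal strategy thus costs $\kappa\,\E N\le\gamma svT+o(T)$. For any optimal strategy it follows that
\[
(f-\gamma s)(vT-V)+(\gamma-g)S+\big[B-\gamma(sV+S)\big]=(f-\gamma s)vT-\Pi\le o(T).
\]
All three terms on the left are non-negative. Hence $H=vT-o(T)$ and $B\le\gamma svT+o(T)$. Taking $\gamma$ close to $g$ and $v$ close to $\eta$ proves the claim in regime (IV) when $\ell\ge2$.

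$\triangleright$ \emph{Step 3: the constant in regime (III).} Here $s=0$, and we take $v=1$. Step 2 already gives $H=T-o(T)$.

We use the invariance principle of \citet{prokhorov}: partial sums of a triangular array of independent centered variables satisfying Lindeberg's condition, indexed by accumulated variance, converge weakly to Brownian motion. The variables $\beta^\tau L(y_\tau)/\sqrt T$ are bounded by $b/\sqrt T$, their total variance tends to $\sigma^2/2$, and the terms with $\tau>T^2$ are uniformly negligible. So $M/\sqrt T$ converges in distribution to the maximum of Brownian motion on $[0,\sigma^2/2]$, whose mean is $\sigma/\sqrt\pi$. Since $M/\sqrt T$ is bounded in $L^2$, \eqref{eq:renew} gives
\begin{equation}\label{eq:pi}
k\,\E N\le\big(\sigma/\sqrt\pi+o(1)\big)\sqrt T.
\end{equation}

We now improve the renewal strategy by letting it spend its balance. Fix $A>0$ and put $t_1:=\lceil AT\rceil$. Follow the renewal strategy up to the registration stage of date $t_1$. Then steal in every period until the current identity becomes inactive, and then resume the renewal strategy. Let $N_1$ and $N_2$ be the discounted numbers of registrations up to and after $t_1$. Then $\E N_1\le\E N$ and $\E N_2\le e^{-A}\E N$.

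Let $Z$ be the balance of the current identity at $t_1$. Each earlier identity ended with a balance in $[0,b\beta^{u_i}]$, so
\[
X_{t_1}+kN_1\le Z\le X_{t_1}+(k+b)N_1.
\]
Thus $\E Z\ge k\,\E N_1$, and $\E Z^2=O(T)$ by \eqref{eq:renew}. Let $Z'$ be the limiting balance of this identity. The expected stolen volume is $\E Z-\E Z'$. If the identity becomes inactive, then $Z'\le b$. If it never does, then $Z'=Z+M'-\beta^{t_1}T$, where $M'$ is the sum of its centered increments from $t_1$ on and $\E M'^2\le b^2T$. Using $(z-c)_+\le z^2/c$ for $c>0$, we obtain
\[
\E Z'\le b+\frac{\E(Z+M')^2}{\beta^{t_1}T}=O(1).
\]
Since $b\,\E N=O(T^{1/4})$, this strategy earns at least
\[
fT+gk\,\E N_1-\gamma(k+b)\,\E(N_1+N_2)-O(1)\ \ge\ fT-\big(\gamma-g+\gamma e^{-A}\big)k\,\E N-o(\sqrt T).
\]
By \eqref{eq:budget}, an optimal strategy has $\Pi\le fT-(1-g/\gamma)B$. Therefore
\[
B\le\gamma\Big(1+\frac{\gamma e^{-A}}{\gamma-g}\Big)k\,\E N+o(\sqrt T).
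\]
Choose $\gamma\in(g,\gamma')$ and then $A$ large. With \eqref{eq:pi}, this proves the claim in regime (III).

$\triangleright$ \emph{Step 4: regime (IV) with $\ell<2$.} Now $s>1$, so $g<f$. Use the same account rule with the score $L+s$, with $b:=\max|L+s|$ and $k:=T^{2/3}$. Set $\kappa:=\gamma vT$ for some $\gamma\in(g,f)$. A single honest identity becomes inactive with probability at most $b^2T/k^2$, by the $L^2$ maximal inequality. This tends to zero, so an optimal strategy has $\Pi\ge(f-\gamma)vT-o(T)$.

Let $u_1\le u_2$ be its first two registration dates, possibly infinite. Put $n_i:=\E\beta^{u_i}$ for $i=1,2$, and write $B=\kappa(n_1+n_2+n_3)$ with $n_3\ge0$. Let $H^-$ and $S^-$ be the parts of $H$ and $S$ accrued before $u_2$. The volume forgone between the two dates is
\[
J:=vT(n_1-n_2)-H^--S^-\ge0.
\]
The new score has mean $0$ under honest service, $-1$ under theft, and at most $s$ under forgery. Non-negativity of the first identity's balance gives $S^-\le v(k+b)+sJ$. Revenue from $u_2$ on is at most $\theta vTn_2$. Consequently,
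\[
\Pi\le vT\big[(f-\gamma)n_1-(\gamma-g)n_2-\gamma n_3\big]-(f-gs)J+o(T).
\]
Comparing the two bounds on $\Pi$ gives $n_1\to1$, $n_2\to0$, $n_3\to0$ and $J=o(T)$. Hence $S^-=o(T)$, $H\ge H^-=vT-o(T)$, and $B=\gamma vT+o(T)$. Taking $\gamma$ close to $g$ and $v$ close to $\eta$ completes the proof.
\end{proof}

\end{document}
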